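# LOGARITHMICALLY MANY LOCAL ITERATIONS FOR FINITE ELEMENT MULTISPLITTINGS WITH GENERAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multisplittings of a symmetric positive definite (s.p.d.) matrix are known to converge for general weighting matrices when enough local iterations are performed. For an elliptic problem with mesh size $h$, the known condition asks for order $h^{-2}$ of them. We prove that order $\log(1/h)$ suffices, even asynchronously, and that this order is best possible. The result holds for scalar Dirichlet diffusion problems with mild regularity, discretized by Lagrange elements of any fixed degree on quasi-uniform meshes, with no angle condition. The splittings are assumed to be local and uniformly $P$-regular, with uniformly positive column sums, as in damped Jacobi. For stationary synchronous methods with comparable iteration counts, a number independent of $h$ suffices. Without the condition on column sums, order $h^{-2}$ can be necessary.

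**Key words.** multisplitting, nonstationary methods, asynchronous iterations, symmetric positive definite matrices, finite elements, $H$-matrices, heat kernel

**AMS subject classifications.** 65F10, 65N22, 65N30

## 1. Introduction

A multisplitting for $Ax=b$, in the sense of O'Leary and White [16], consists of splittings $A=M_\ell-N_\ell$ and nonnegative diagonal weights $E_\ell$, $\ell=1,\dots,p$, with $\sum_\ell E_\ell=I$. We study the following form of the method; see, e.g., [4], [15].

**ALGORITHM 1.1 (NONSTATIONARY MULTISPLITTING).** *Choose $x_0$ and positive integers $s(\ell,k)$. For $k=1,2,\dots$:*

1. *Processor $\ell$ starts from $y=x_{k-1}$ and applies $y\leftarrow M_\ell^{-1}(N_\ell y+b)$ a total of $s(\ell,k)$ times, obtaining $y_{\ell,k}$.*
2. *Set $x_k=\sum_\ell E_\ell y_{\ell,k}$.*

With $T_\ell=M_\ell^{-1}N_\ell$, step $k$ multiplies the error by $\sum_\ell E_\ell T_\ell^{s(\ell,k)}$.

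For $M$-matrices and $H$-matrices there is a convergence theory that allows arbitrary weights and asynchronous execution; see, e.g., [4], [5], [13]. Finite element matrices often lie outside these classes when the mesh is obtuse, the coefficient is anisotropic, or the degree exceeds one. They are s.p.d., but the classical s.p.d. theory requires $E_\ell=\alpha_\ell I$ [7], [16], so that every processor computes every unknown.

Migallón, Penadés, and Szyld [15] removed this requirement by taking the counts so large that
$$\|T_\ell^{s(\ell,k)}\|_A\le\theta\Big/\sum_{\ell'}\|E_{\ell'}\|_A,\qquad\theta<1. \tag{1.1}$$
They pointed out that the necessary count is not known in advance. Its size decides whether the method is parallel at all. For damped Jacobi on a mesh of size $h$, with two or more disjoint blocks, (1.1) forces $s(\ell,k)\ge ch^{-2}$. After order $h^{-1}$ sweeps, each processor already needs the whole mesh.

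Later results for general s.p.d. matrices have other restrictions. The convergence bound of Shin, Zavala, and Anitescu [21] needs an overlap that grows with the condition numbers of the subproblems. The asynchronous results of [2], [6] use random updates and bounded delays. For unrestricted delays, Chazan and Miranker [8] showed that an iteration matrix $T$ must satisfy $\rho(|T|)<1$.

In this paper we determine the order of the count for scalar finite element problems. We construct a positive vector $v$ such that
$$|T^s|\,v\le(1+Ce^{-cs})\,e^{-ch^2s}\,v\qquad(s\ge1). \tag{1.2}$$
The same $v$ serves for all splittings that are local, uniformly $P$-regular, and have uniformly positive column sums. Hence $C\log(1/h)$ local iterations give convergence for all weights, all $p$, and all asynchronous schedules (Theorem 3.4 and Corollary 3.5). If $M_\ell$ is diagonal, a processor using this count needs only $O(\log(1/h))$ element layers around the support of $E_\ell$. For stationary synchronous methods with comparable counts, a constant count suffices (Theorem 3.6).

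Maximum norm stability with an unspecified constant is classical for parabolic finite element equations [19], [22], whereas the maximum principle generally fails [23]. In (1.2) the constant tends to one exponentially fast. For powers of signed translation invariant stencils, precise information comes from Fourier analysis [10], [12], which is not available on general meshes.

In section 2 we compare $T^s$ with a heat kernel, with an error that is only a small negative power of $s$. In section 3 two algebraic lemmas turn this comparison, used at one fixed scale, into (1.2). Section 4 shows that the logarithm and the condition on column sums cannot be removed.

## 2. Local iterations and the heat kernel

Let $\Omega_0\subset\mathbb R^d$ be a bounded Lipschitz polytope, and let $a(x)$ be symmetric, bounded, and uniformly positive definite. We assume that, for some $\sigma\in(0,1/2)$, the solution $u\in H_0^1(\Omega_0)$ of $-\operatorname{div}(a\nabla u)=f$ satisfies
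$$\|u\|_{H^{1+\sigma}}\le C\|f\|_{H^{-1+\sigma}}. \tag{2.1}$$
This holds for Lipschitz coefficients [18]. For piecewise smooth coefficients with jumps, see [3], [14].

We use continuous Lagrange elements of fixed degree on conforming, shape-regular, quasi-uniform simplicial meshes of size $h\le1/2$. Dilate the domain and coefficient by $1/h$, so that the elements of $\Omega=\Omega_0/h$ have size of order one. Let $\xi_1,\dots,\xi_n$ be the interior nodes and $A$ the stiffness matrix. The dilation only multiplies $A$ by a scalar.

**DEFINITION 2.1.** *Fix $\Lambda\ge2$. A real splitting $A=M-N$ is admissible if*

- (M1) $|M_{ij}|\le\Lambda$, *and* $M_{ij}=0$ *when* $|\xi_i-\xi_j|>\Lambda$;
- (M2) *the eigenvalues of $M^T+N=M+M^T-A$ are at least $1/\Lambda$;*
- (M3) *the column sums $\mu_j=\sum_iM_{ij}$ are at least $1/\Lambda$.*

For a suitable $\Lambda$ independent of $h$, examples are sufficiently damped Jacobi, sufficiently underrelaxed SOR in any ordering, and $M=\operatorname{diag}(\sum_j|A_{ij}|)$. Undamped Gauss–Seidel need not satisfy (M3).

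Positive constants $c,C$ may change from line to line. They depend only on $\Omega_0$, $a$, the degree, the mesh regularity constants, and $\Lambda$. Inequalities and absolute values of matrices are entrywise, $Z^-=\max(-Z,0)$, and $\mathbf 1$ is the vector of ones. Unmarked norms are Euclidean or $L^2$ norms, and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. We write $Ju$ for the finite element function with nodal vector $u$, extended by zero. Thus $\|Ju\|\asymp\|u\|$ and $\|\nabla Ju\|\asymp\|u\|_A$.

In this section only (M1) and (M2) are used. Put
$$T=I-M^{-1}A,\qquad K_s=T^sM^{-1}.$$
We first show that $M$ acts on slowly varying vectors like a positive density.

**LEMMA 2.2.** *There is a function $\omega$ on $\mathbb R^d$, with $c\le\omega\le C$, such that for all $u,w\in\mathbb C^n$,*
$$\Big|w^*Mu-\int\omega\,Ju\,\overline{Jw}\Big|\le C\big(\|u\|\,\|w\|_A+\|u\|_A\|w\|\big). \tag{2.2}$$
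*For every continuous $F$ vanishing outside $\Omega$,*
$$\Big|\sum_j\mu_jF(\xi_j)-\int\omega F\Big|\le C\int\operatorname{osc}_{B(x,C)}F\,dx. \tag{2.3}$$

*Proof.* Take a smooth partition of unity $\sum_{z\in\mathbb Z^d}\zeta_z^2=1$, where $\zeta_z(x)=\zeta(x/r-z)$ has compact support. Suppose that $\operatorname{supp}\zeta_z\subset\Omega$. By (M1),
$$m_z:=\sum_j\mu_j\zeta_z(\xi_j)^2=\sum_{i,j}\zeta_z(\xi_i)M_{ij}\zeta_z(\xi_j)+O(r^{d-1}).$$
By (M2), we can fix $r$ so large that $m_z\asymp r^d$. Set $\omega_z=m_z/\int\zeta_z^2$ for these $z$, set $\omega_z=1$ for the others, and let $\omega=\sum_z\omega_z\zeta_z^2$.

The difference in (2.2) is the sum over $z$ of
$$\sum_{i,j}\bar w_iM_{ij}\zeta_z(\xi_j)^2u_j-\omega_z\int\zeta_z^2\,Ju\,\overline{Jw}.$$
Choose a point of $\operatorname{supp}\zeta_z$, outside $\Omega$ if possible. The last expression vanishes when $Ju,Jw$ and their nodal values are replaced by the values at this point. It is therefore bounded by $C(\sup|Ju|\operatorname{osc}Jw+\operatorname{osc}Ju\sup|Jw|)$, taken over a ball of bounded radius. Inverse inequalities and summation give (2.2). The same argument gives (2.3). $\square$

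Let $\mathcal A=-\operatorname{div}(a\nabla)$ on $\Omega$, with Dirichlet conditions, and let $P_t=\exp(-t\omega^{-1}\mathcal A)$. Write
$$P_tf(x)=\int H_t(x,y)f(y)\omega(y)\,dy,$$
where the symmetric kernel $H_t$ is extended by zero. We use the following classical estimates, in which $x\in\Omega$, $t>0$, and $\alpha>0$ is a constant:
$$0\le H_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}, \tag{2.4}$$
$$H_t(x,y)\ge ct^{-d/2}e^{-C|x-y|^2/t}\quad\text{if }\delta(x)\ge C(\sqrt t+|x-y|), \tag{2.5}$$
$$ce^{-C\delta(x)^2/t}\le1-P_t1(x)\le Ce^{-c\delta(x)^2/t}, \tag{2.6}$$
$$|H_t(x,y)-H_t(x,y')|\le Ct^{-d/2}\big(|y-y'|/\sqrt t\big)^\alpha. \tag{2.7}$$

We recall why their constants are uniform. On $\mathbb R^d$, two-sided Gaussian bounds and Hölder continuity depend only on the bounds for $a$ and $\omega$ [1], [17]. By the maximum principle, $H_t$ lies below the free kernel and within $Ct^{-d/2}e^{-c\delta(x)^2/t}$ of it. This gives (2.4) and (2.5). The upper bound in (2.6) is the usual exit time estimate. The lower bound follows by integrating the free kernel over $\mathbb R^d\setminus\Omega$ and using the dilation invariant property $|B(y,r)\setminus\Omega|\ge cr^d$, $y\in\partial\Omega$. Iterating these two estimates over geometric scales gives $P_t1\le C(\delta/\sqrt t)^\alpha$. Together with interior Hölder continuity, this gives (2.7).

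The next proof uses the resolvent method for nonsmooth data [22] and Davies' exponential weights [11].

**LEMMA 2.3.** *For $s\ge1$, $0\le\tau\le s$, and $r=|\xi_i-\xi_j|$,*
$$\|K_\tau\|\le C,\qquad\|K_su\|_A\le Cs^{-1/2}\|u\|, \tag{2.8}$$
$$|(K_\tau)_{ij}|\le C\exp\big(-c\min(r,r^2/s)\big), \tag{2.9}$$
$$\|JK_sJ^*-P_s\omega^{-1}\|_{L^2\to L^2}\le Cs^{-\sigma/2}. \tag{2.10}$$

*Proof.* For a unit vector $u$, put $m=u^*Mu$ and $z=1-\|u\|_A^2/m$. By (M1) and (M2), $|m|\asymp1$ and
$$1-|z|^2=\|u\|_A^2\,(2\operatorname{Re}m-\|u\|_A^2)/|m|^2\ge c\|u\|_A^2.$$
Hence $1-|z|\ge2c_1|1-z|$ for a constant $c_1\le1/4$. Let
$$\mathcal S=\{\lambda:|1+\lambda|<1-c_1|\lambda|\}.$$
The function $1-|1+\lambda|-c_1|\lambda|$ is 2-Lipschitz, nonpositive off $\mathcal S$, and at least $c_1|1-z|$ at $z-1$. So $|\lambda+1-z|\ge c(|\lambda|+|1-z|)$ off $\mathcal S$, that is,
$$|u^*(\lambda M+A)u|\ge c\big(|\lambda|\,\|u\|^2+\|u\|_A^2\big),\qquad\lambda\notin\mathcal S. \tag{2.11}$$
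If $\Gamma_\varrho$ is the boundary of $\mathcal S\cup\{|\lambda|<\varrho\}$, then
$$K_s=\frac1{2\pi i}\int_{\Gamma_\varrho}(1+\lambda)^s(\lambda M+A)^{-1}\,d\lambda. \tag{2.12}$$
On $\partial\mathcal S$ we have $|1+\lambda|^s\le e^{-c_1s|\lambda|}$. Taking $\varrho=1/(s+1)$ proves (2.8), including the bound for $K_0$.

Next conjugate $M$ and $A$ by $\operatorname{diag}(e^{g_i})$, where $g_i=\gamma|\xi_i-\xi_j|$ for a fixed $j$ and $0\le\gamma\le1$. This changes $M$ by $O(\gamma)$. It changes $A$ by the real skew-symmetric matrix with entries $A_{ik}(g_i-g_k)$, plus $O(\gamma^2)$. We have $\operatorname{Im}(\bar u_iu_k)=\operatorname{Im}(\bar u_i(u_k-u_i))$ and $\sum|A_{ik}||u_i-u_k|^2\le C\|u\|_A^2$. Thus $u^*Au$ changes by at most
$$C\big(\gamma\|u\|\,\|u\|_A+\gamma^2\|u\|^2\big).$$
Therefore (2.11) persists for $\gamma\le c$ and $|\lambda|\ge C\gamma^2$. Formula (2.12) for $K_\tau$, with $\varrho=\max(1/(\tau+1),C\gamma^2)$, gives $|(K_\tau)_{ij}|\le Ce^{C\gamma^2s-\gamma r}$. The choice $\gamma=c\min(1,r/s)$ proves (2.9).

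For (2.10), let $\lambda\notin\mathcal S$ and $0<|\lambda|\le1/2$. Then $\operatorname{Re}\lambda\ge-|\lambda|/2$, so the form
$$\mathfrak b(u,w)=\int\big(\lambda\omega u\bar w+a\nabla u\cdot\nabla\bar w\big)$$
satisfies the analogue of (2.11) on $H_0^1(\Omega)$. For unit $f,g\in L^2$, solve $\mathfrak b(u,\cdot)=(f,\cdot)$ and $\mathfrak b(\cdot,w)=(\cdot,g)$, and put $U=(\lambda M+A)^{-1}J^*f$. The functions $u,w,JU$ have norms $O(|\lambda|^{-1})$, their gradients have norms $O(|\lambda|^{-1/2})$, and $\|\mathcal Aw\|\le C$.

Let $J\chi$ be the Scott–Zhang interpolant of $w$ [9], [20]. By (2.1), interpolation between $H^{-1}$ and $L^2$, and scaling,
$$\|w-J\chi\|+\|\nabla J\chi\|\le C\|\nabla w\|,\qquad\|\nabla(w-J\chi)\|\le C\|\nabla w\|^{1-\sigma}\|\mathcal Aw\|^\sigma.$$
With (2.2), it follows that
$$(u-JU,g)=\mathfrak b(u-JU,w-J\chi)+\lambda\Big(\chi^*MU-\int\omega\,JU\,\overline{J\chi}\Big)=O(|\lambda|^{-1+\sigma/2}).$$

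We may assume $s>2$. The operator $P_s\omega^{-1}$ is the Cauchy integral of $e^{s\lambda}(\lambda\omega+\mathcal A)^{-1}$ along $\Gamma_{1/s}\cap\{|\lambda|\le1/2\}$, prolonged by two radial rays. In this integral and in (2.12), the part $|\lambda|>1/2$ contributes $O(e^{-cs})$. On the common part, $|(1+\lambda)^s-e^{s\lambda}|\le Cs|\lambda|^2e^{-cs|\lambda|}$. Integration gives (2.10). $\square$

**THEOREM 2.4.** *For each $\varepsilon\in(0,1)$ there is $s_\varepsilon$, independent of $h$ and $M$, such that for $s\ge s_\varepsilon$,*
$$|(K_s)_{ij}-H_s(\xi_i,\xi_j)|+|(T^s)_{ij}-H_s(\xi_i,\xi_j)\mu_j|\le\varepsilon s^{-d/2}e^{-|\xi_i-\xi_j|/(\varepsilon\sqrt s)}, \tag{2.13}$$
$$|(T^s\mathbf 1)_i-P_s1(\xi_i)|\le\varepsilon e^{-\delta(\xi_i)/(\varepsilon\sqrt s)}. \tag{2.14}$$
*Moreover, $\|K_s\|_\infty+\|T^s\|_\infty\le C$ for all $s\ge0$, and $\|A^{-1}\|_\infty\le Ch^{-2}$.*

*Proof.* Throughout, $\beta>0$ is a constant that may decrease.

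*Step 1: the size of a column.* Fix $j$ and let $u_t=K_te_j$, so that $u_{t+t'}=K_{t'}Mu_t$. By (2.8),
$$\|u_t\|+t^{1/2}\|u_t\|_A\le C\|u_{\lfloor t/2\rfloor}\|.$$
The matrix $M^T$ satisfies (M1), (M2), and (2.2) with the same $\omega$, and its associated matrices are $K_t^T$. Apply (2.2) with $u=u_t$ and $w=K_{t'}^Ty$, $\|y\|=1$, and then use (2.8) and (2.10). This gives
$$\|Ju_{t+t'}-P_{t'}Ju_t\|\le Ct^{-\sigma/2}\|u_{\lfloor t/2\rfloor}\|,\qquad t'\ge t\ge1. \tag{2.15}$$

Define $t_m=s$ and $t_{k-1}=\lfloor t_k/2\rfloor$, with $m$ chosen so that $t_1=1$. Put
$$f_k=Ju_{t_k},\qquad a_k=2^{kd/4}\|f_k\|,\qquad\Delta_k=f_{k+1}-P_{t_{k+1}-t_k}f_k.$$
By (2.9) and (2.4), outside the ball about $\xi_j$ of radius $r_k=2^{k(1/2+\sigma/(2d))}$, the $L^1$ norms of $f_k$ and $\Delta_k$ decay faster than any power of $2^{-k}$. From (2.15) and the Cauchy–Schwarz inequality on this ball,
$$2^{kd/4}\|\Delta_k\|+\|\Delta_k\|_{L^1}\le C2^{-k\sigma/4}(1+a_{k-1}).$$
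Now use $\|P_t\|_{L^1\to L^2}\le Ct^{-d/4}$ in
$$f_l=P_{t_l-t_1}f_1+\sum_{k=1}^{l-1}P_{t_l-t_{k+1}}\Delta_k, \tag{2.16}$$
estimating the last summand directly. Summand $k$ has norm at most $C2^{-ld/4-k\sigma/4}(1+a_{k-1})$. Hence $a_l\le C+C\sum_{k<l}2^{-k\sigma/4}a_{k-1}$, and the discrete Gronwall inequality gives $a_l\le C$. Thus $\|f_l\|_{L^1}\le C$ by (2.16), and
$$\|u_s\|+s^{1/2}\|u_s\|_A\le Cs^{-d/4}. \tag{2.17}$$

*Step 2: the shape of a column.* We claim that
$$\|Ju_s-H_s(\cdot,\xi_j)\|\le Cs^{-d/4-\beta}. \tag{2.18}$$
Let $s$ be large, $k=\lceil m/2\rceil$, $t=t_k\asymp\sqrt s$, and $r=r_k\le Cs^{3/8}$. Starting (2.16) at $k$ shows that $Ju_s-P_{s-t}f_k$ has norm $O(s^{-d/4-\beta})$. By (2.7), the semigroup property, and the spectral theorem, the same bound holds for $H_{s-t}(\cdot,y)-H_s(\cdot,\xi_j)$ when $|y-\xi_j|\le3r$. Therefore
$$\Big\|Ju_s-\Big(\int\omega f_k\Big)H_s(\cdot,\xi_j)\Big\|\le Cs^{-d/4-\beta}.$$
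If $\delta(\xi_j)\le3r$, then $H_s(\cdot,\xi_j)$ is itself of this size, and (2.18) follows.

Otherwise let $\zeta$ be the nodal vector of a $C/r$-Lipschitz cutoff that equals one on $B(\xi_j,r)$ and vanishes outside $B(\xi_j,2r)$. The vector $A\zeta$ is bounded and vanishes on $B(\xi_j,r/2)$. By (2.9),
$$\zeta^TMu_t=1-\sum_{\tau<t}(A\zeta)^Tu_\tau=1+O(s^{-1}).$$
By (2.2) and (2.17), the left side differs from $\int\omega f_kJ\zeta$ by at most $Cr^{d/2}t^{-d/4-1/2}\le Ct^{\sigma/4-1/2}$. So $\int\omega f_k=1+O(s^{-\beta})$, which proves (2.18).

*Step 3: entries.* Write $(K_s)_{ij}=(K_t^Te_i)^TM(K_{s-t}e_j)$ with $t=\lfloor s/2\rfloor$. Apply (2.2), together with (2.17) and (2.18) for both $M$ and $M^T$. We obtain
$$(K_s)_{ij}=H_s(\xi_i,\xi_j)+O(s^{-d/2-\beta}).$$
Since $T^s=K_sM$, (2.7) shows that the whole left side of (2.13) is $O(s^{-d/2-\beta})$. This proves (2.13) when $\varrho=|\xi_i-\xi_j|/\sqrt s\le(\log s)^{2/3}$. For larger $\varrho$, (2.4) and (2.9) bound each term by $C\exp(-c\varrho(\log s)^{2/3})$, which also suffices.

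Summing these two estimates over $j$ and using (2.3), (2.4), and (2.7) gives $(T^s\mathbf 1)_i=P_s1(\xi_i)+O(s^{-\beta})$. This proves (2.14) when $\delta(\xi_i)/\sqrt s\le(\log s)^{2/3}$. For the other nodes use (2.6), (2.9), and
$$I-T^s=\sum_{\tau<s}K_\tau A, \tag{2.19}$$
noting that $A\mathbf 1$ is bounded and is supported within distance $C$ of $\partial\Omega$.

The bounds on $\|K_s\|_\infty$ and $\|T^s\|_\infty$ follow from (2.13) for large $s$ and from (2.9) for small $s$. Since $n\le Ch^{-d}$, we have $\|T^s\|_\infty\le Cns^{-d/2}\le1/2$ for some $s\le Ch^{-2}$. Then (2.19) gives the bound on $A^{-1}$. $\square$

## 3. Convergence with general weighting matrices

The matrices $T^s$ may have negative entries, and Theorem 2.4 only shows that their total size is small. We need it to be exponentially small. Our first lemma removes small negative entries exactly, at the cost of a resolvent factor. The second removes that factor.

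**LEMMA 3.1.** *Let $S\ge0$ and $\eta>0$, with $\eta\|S\|_\infty\le1/10$ and $\eta\|W\|_\infty\le1/10$. Put*
$$S_*=S-\sum_{j\ge1}(\eta/6)^jS^{j+1}.$$
*If $F\ge S_*$ and $W\ge S_*$, then $F(I-\eta W)^{-1}\ge0$.*

*Proof.* Let $R_*=(I-\eta S_*)^{-1}$. As power series in $x=\eta S$,
$$\eta S_*=\frac{x(1-x/3)}{1-x/6},\qquad R_*=\frac{1-x/6}{(1-x/2)(1-2x/3)},\qquad\eta S_*R_*=\frac{x(1-x/3)}{(1-x/2)(1-2x/3)}.$$
The last two series have nonnegative coefficients. Hence $R_*\ge0$ and $FR_*\ge S_*R_*\ge0$. Also $\|\eta S_*\|_\infty\le1/9$, so $\|\eta(W-S_*)R_*\|_\infty\le1/4$. Therefore
$$F(I-\eta W)^{-1}=FR_*\sum_{k\ge0}\big(\eta(W-S_*)R_*\big)^k\ge0.\qquad\square$$

**LEMMA 3.2.** *Given $0<\theta\le1/2$ and $\Gamma\ge1$, there are $\eta_0>0$ and $\nu\in(0,1)$ with the following property. Let $X_1,\dots,X_k,W$ commute, let $0<\eta\le\eta_0$, and suppose that*
$$V=\frac{W-\theta I}{1-\theta},\qquad U_i=(1-\eta)X_i(I-\eta W)^{-1}$$
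*satisfy $\|V\|\le\Gamma$, $\|U_i\|\le q$, and $\|U_iV\|\le q$ in some operator norm. Then*
$$\|X_1\cdots X_kW^k\|\le(1+2\nu^k)q^k.$$

*Proof.* With $\eta'=\eta(1-\theta)/(1-\eta)$, we have $X_iW=U_if(V)$, where
$$f(z)=(\theta+(1-\theta)z)(1+\eta'-\eta'z)=\alpha+\beta z-\gamma z^2,\qquad f(1)=1.$$
For small $\eta$ we have $0<\alpha\le1$, $\beta\ge1/2$, and $0<\gamma\le\theta^2/128$. Write $f^k=\sum_jc_jz^j$. In $U_1\cdots U_kV^j$, pair as many factors $V$ as possible with distinct factors $U_i$. This gives
$$\|X_1\cdots X_kW^k\|\le q^k\sum_j|c_j|\,\Gamma^{\max(j-k,0)}. \tag{3.1}$$

Put $\tau=1-\theta/2$. We show that $c_j>0$ for $j\le\tau k$. The identity $f\cdot(f^k)'=kf'f^k$ gives
$$\alpha(j+1)c_{j+1}=\beta(k-j)c_j-\gamma(2k-j+1)c_{j-1},\qquad c_{-1}=0,\quad c_0>0.$$
Suppose that $j+1\le\tau k$, $c_j>0$, and $c_j\ge\theta c_{j-1}/8\ge0$. The right side is then at least $k(\theta/4-16\gamma/\theta)c_j\ge k\theta c_j/8$. So $c_{j+1}\ge\theta c_j/8$, and the induction continues.

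A term of degree $j$ in the expansion of $f^k$ contains at least $j-k$ quadratic factors. Hence, for every $z>1$,
$$\sum_{j>\tau k}|c_j|\,\Gamma^{\max(j-k,0)}\le\big[z^{-\tau}(\alpha+\beta z+\Gamma\gamma z^2)\big]^k.$$
For $\eta=0$, the bracket has value $1$ and derivative $-\theta/2$ at $z=1$. For some $z>1$ and all small $\eta$, it is therefore at most some $\nu<1$. Since $\sum_jc_j=1$, the terms with $j\le\tau k$ add up to at most $1+\nu^k$. Substitute both bounds in (3.1). $\square$

For a positive vector $v$, let $\|x\|_v=\max_i|x_i|/v_i$. Thus $\|Z\|_v\le q$ means $|Z|v\le qv$. For an integer $L$, let $\mathcal X_L$ be the set of all matrices $\sum_\ell E_\ell T_\ell^{s_\ell}$ with $L\le s_\ell\le\Lambda L$. Here the splittings are admissible, and $p$ and the weights are arbitrary.

**PROPOSITION 3.3.** *There are constants $m$, $L_0$, $c>0$, and $\nu<1$ with the following property. For each $L\ge L_0$ there is a vector $v$, with entries in $[1/2,2]$, such that*
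$$\|X_1\cdots X_kW^k\|_v\le(1+2\nu^k)(1-c\vartheta)^k,\qquad\vartheta=\min(1,Lh^2),$$
*whenever $X_1,\dots,X_k\in\mathcal X_L$, $W$ is a product of $m$ members of $\mathcal X_L$, and $X_1,\dots,X_k,W$ commute.*

*Proof.* Put $r_{ij}=|\xi_i-\xi_j|/\sqrt L$ and $D_i=\delta(\xi_i)/\sqrt L$. We first fix constants $m,R,\kappa,B,\gamma$. We then choose $\theta,\eta,\varepsilon$ small, in this order, with $\varepsilon\le\eta\le\theta$. Finally we choose $L_0$ large. The constants $c,C$ below do not depend on $\theta,\eta,\varepsilon,L$.

*Step 1: nonnegative approximations.* For $X\in\mathcal X_L$, define $\hat X\ge0$ by replacing each $T_\ell^{s_\ell}$ by its approximation $[H_{s_\ell}(\xi_i,\xi_j)\mu_j]$. Each splitting has its own $H$ and $\mu$. The weights form convex combinations of rows. So (2.4), (2.5), and (M3) give, for a large constant $C_0\ge1$,
$$\hat X_{ij}\le C_0L^{-d/2}e^{-r_{ij}^2/C_0},\qquad\hat X_{ij}\ge C_0^{-1}L^{-d/2}e^{-C_0r_{ij}^2}\ \text{ if }D_i\ge C_0(1+r_{ij}). \tag{3.2}$$
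Fix an integer $m\ge2C_0^2$ and put $R=4C_0$. Call $(i,j)$ an *interior pair* if $D_i\ge R(1+r_{ij})$.

Let $Z$ be a product of between $1$ and $m+1$ members of $\mathcal X_L$, and let $\hat Z$ be the product of their approximations. Apply (2.13) with a sufficiently small parameter and telescope the product. For large $L$,
$$|Z-\hat Z|_{ij}\le\varepsilon L^{-d/2}e^{-r_{ij}/\varepsilon}. \tag{3.3}$$

Suppose that $Z$ has $l$ factors and $(i,j)$ is interior. Divide the segment $[\xi_i,\xi_j]$ into $l$ equal parts, and place balls of radius $\sqrt L$ at the division points. Each ball lies in $\Omega$ and contains at least $cL^{d/2}$ nodes. The lower bound in (3.2) applies between consecutive balls, where the scaled distance is at most $r_{ij}/l+2$. Summing over paths through these balls gives
$$\hat Z_{ij}\ge cL^{-d/2}e^{-2C_0r_{ij}^2/l}. \tag{3.4}$$

*Step 2: the vector $v$.* Let $\varphi_i=e^{-\kappa D_i}$, so that $\varphi_j\le e^{\kappa r_{ij}}\varphi_i$. If $D_i\ge R$, at least $cL^{d/2}$ nodes satisfy $r_{ij}\le3$ and $D_j\le D_i-1$. By (3.2), we can fix $\kappa$ so large that
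$$(\hat X\varphi)_i\ge4\varphi_i\qquad\text{if }D_i\ge R.$$
By (2.6) and (2.14), $X\mathbf 1\le\mathbf 1+\varepsilon\varphi$ and $|X\mathbf 1-\mathbf 1|\le C\varphi$. They also give $(X\mathbf 1)_i\le1-c_2+\varepsilon\varphi_i$ if $D_i<R$, with a constant $c_2>0$. Put $B=\max(4,4/c_2)$ and $w=B\mathbf 1-\varphi$. In both ranges of $D_i$, we have $(Xw)_i\le B-4\varphi_i+C\varepsilon\varphi_i$. Hence
$$-C\varphi\le Xw-w\le-2\varphi.$$

Next let $\psi=(\vartheta/L)A^{-1}\mathbf 1$. Theorem 2.4 gives $\|\psi\|_\infty\le C$, and (2.19) gives
$$\psi-T^s\psi=\frac\vartheta L\sum_{\tau<s}K_\tau\mathbf 1.$$
The summands are bounded. If $D_i\ge R$, then (2.5) and (2.13) give $(K_\tau\mathbf 1)_i\ge c$ for $C\le\tau\le\Lambda L$. For large $L$, it follows that $|X\psi-\psi|\le C\vartheta\mathbf 1$ and $X\psi-\psi\le\vartheta(C\varphi-c\mathbf 1)$.

Set $v=w+\gamma\psi$ and $g=\varphi+\vartheta\mathbf 1$. For a small constant $\gamma>0$, the entries of $v$ lie in $[B/2,2B]$ and $-Cg\le Xv-v\le-cg$. We divide $v$ by $B$ at the end of the proof.

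For products as in Step 1, (3.2) and (3.3) give $|Z|\varphi\le C\varphi$, $\|Z\|_\infty\le C$, and $Z^-g\le C\varepsilon g$. Induction on the number of factors, using $ZXv-v=(Zv-v)+Z(Xv-v)$, yields
$$-Cg\le Zv-v\le-cg. \tag{3.5}$$

*Step 3: the hypotheses of Lemma 3.2.* Let $V=(W-\theta I)/(1-\theta)$, let $F$ be either $X$ or $XV$, and put
$$G=(1-\eta)F(I-\eta W)^{-1}.$$
By (3.5) and a Neumann series,
$$Gv-v=(Fv-v)+\eta F(I-\eta W)^{-1}(Wv-v)\le-cg+C\theta g. \tag{3.6}$$
It remains to bound $G^-$.

Define $S_{ij}=\theta L^{-d/2}$ if $r_{ij}\le3$, and $S_{ij}=0$ otherwise. We claim that $F\ge S_*$ and $W\ge S_*$ on interior pairs. Let $\hat F$ be $\hat X$ or $(\hat X\hat W-\theta\hat X)/(1-\theta)$, as appropriate. By (3.2), (3.4), and the choice of $m$, both $\hat F$ and $\hat W$ are at least $2S$ on interior pairs when $\theta$ is small. For $r_{ij}\le3$, the claim now follows from (3.3).

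For $r_{ij}>3$, take $l=\lceil r_{ij}\rceil$. The chain of balls in Step 1 gives $(S^l)_{ij}\ge(c\theta)^lL^{-d/2}$. Thus
$$(S_*)_{ij}\le-(c\theta\eta)^{2r_{ij}}L^{-d/2}\le-3\varepsilon L^{-d/2}e^{-r_{ij}/\varepsilon}$$
once $\varepsilon$ is small in terms of $\theta\eta$. By (3.3), the claim holds here as well.

Let $\tilde F=\max(F,S_*)$ and $\tilde W=\max(W,S_*)$, entrywise. The differences $\tilde F-F$ and $\tilde W-W$ vanish on interior pairs. Elsewhere they are bounded by $S+F^-$ and $S+W^-$, whose entries are at most $C\theta L^{-d/2}e^{-(\kappa R+1)r_{ij}}$. A pair that is not interior has $Rr_{ij}>D_i-R$. Therefore
$$(\tilde F-F)\mathbf 1+(\tilde W-W)\mathbf 1\le C\theta\varphi.$$
By Lemma 3.1, $\tilde G=(1-\eta)\tilde F(I-\eta\tilde W)^{-1}\ge0$. Moreover,
$$\tilde G-G=(1-\eta)\big[\tilde F-F+\eta F(I-\eta W)^{-1}(\tilde W-W)\big](I-\eta\tilde W)^{-1}.$$
Hence $G^-\mathbf 1\le|\tilde G-G|\mathbf 1\le C\theta\varphi$. With (3.6), and $\theta$ fixed sufficiently small,
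$$|G|v=Gv+2G^-v\le v-cg+C\theta g\le(1-c\vartheta)v.$$

The two choices of $G$ are the matrices $U_i$ and $U_iV$ of Lemma 3.2, and $\|V\|_v\le C$. We may require $\eta\le\eta_0$, so that lemma completes the proof. $\square$

**THEOREM 3.4.** *Let $A$ be a finite element matrix as in section 2. There is a vector $v$, with entries in $[1/2,2]$, such that every admissible splitting satisfies*
$$\|T^s\|_v\le(1+Ce^{-cs})\,e^{-ch^2s}\qquad(s\ge1).$$
*In particular, there are constants $C_*,c_*>0$ such that $\|T^s\|_v\le e^{-c_*h^2s}$ for all $s\ge C_*\log(1/h)$. For these $s$, the matrix $I-T^s$ is an $H$-matrix.*

*Proof.* Use Proposition 3.3 with $L=L_0$, and put $L_1=(m+1)L$. If $s\ge L_1^2$, then $k=\lfloor s/L_1\rfloor$ exceeds $s-kL_1$. We can therefore write
$$T^s=X_1\cdots X_kW^k,\qquad W=T^{mL},\quad X_i\in\{T^L,T^{L+1}\}.$$
Since $k\ge s/(2L_1)$ and $\vartheta\ge h^2$, the first estimate follows. For $s<L_1^2$, it follows from $\|T^s\|_\infty\le C$.

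If $s\ge C_*\log(1/h)$ with $C_*$ large, then $Ce^{-cs}\le ch^2/2$, which gives the second estimate. Finally, $|T^s|v<v$ makes $I-T^s$ strictly diagonally dominant after its columns are scaled by $v$. $\square$

In the *asynchronous version* of Algorithm 1.1, a set $\mathcal J_k$ of processors reports at step $k$, and
$$x_k=x_{k-1}+\sum_{\ell\in\mathcal J_k}E_\ell(y_{\ell,k}-x_{k-1}).$$
The local iterations for $y_{\ell,k}$ start from a vector whose $j$th entry is taken from $x_{r(j,\ell,k)}$, where $r(j,\ell,k)<k$. As usual [13], each processor reports infinitely often and $r(j,\ell,k)\to\infty$ as $k\to\infty$. The delays need not be bounded.

**COROLLARY 3.5.** *Let the splittings be admissible and $s(\ell,k)\ge C_*\log(1/h)$. For every $p$, all weighting matrices, and every $x_0$, Algorithm 1.1 and its asynchronous version converge to $A^{-1}b$. In the synchronous case, the errors $e_k=x_k-A^{-1}b$ satisfy*
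$$\|e_k\|_v\le\exp\big(-c_*h^2\min_\ell s(\ell,k)\big)\,\|e_{k-1}\|_v.$$

*Proof.* The synchronous bound holds because the weights form convex combinations in each component. In the asynchronous case, the same fact gives $\|e_k\|_v\le\|e_0\|_v$.

Let $\lambda=\limsup\|e_k\|_v$, $q=e^{-c_*h^2}$, and $\lambda'>\lambda$. Eventually all reported vectors have errors of norm at most $q\lambda'$. Each component is averaged with such values infinitely often, with a weight at least the smallest positive entry of the $E_\ell$. Hence $\lambda\le q\lambda'$, and so $\lambda=0$. $\square$

For damped Jacobi, $\rho(T)\ge1-Ch^2$. The rate per local iteration in Corollary 3.5 is therefore of the same order as that of the sequential method.

**THEOREM 3.6.** *Let the splittings be admissible, and let $s(\ell,k)=s(\ell)$ with $L\le s(\ell)\le\Lambda L$. If $L\ge L_0$, a constant independent of $h$, $p$, and the weights, then*
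$$\rho\Big(\sum_\ell E_\ell T_\ell^{s(\ell)}\Big)\le1-c\min(1,Lh^2).$$

*Proof.* The iteration matrix $X$ belongs to $\mathcal X_L$. Apply Proposition 3.3 with $X_i=X$ and $W=X^m$, take $k$th roots, and let $k\to\infty$. This gives $\rho(X)^{m+1}\le1-c\vartheta$. $\square$

These results determine orders of growth, and we have not computed practical values of $C_*$ or $L_0$. We also do not know whether a constant count suffices for synchronous methods whose counts are comparable but vary with $k$.

## 4. Lower bounds for the number of local iterations

In this section $\Omega_0=(0,1)$, $a=1$, and the mesh is uniform with $N=1/h$ elements. We first show that the logarithm is needed, even synchronously and with a single splitting.

**THEOREM 4.1.** *Use quadratic elements and the admissible splitting $M=\frac{32}3I$. There is $c>0$ such that the following hold whenever $N$ is a sufficiently large power of two.*

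(a) *There are four $0$–$1$ weighting matrices and counts $s(\ell,k)\ge c\log(1/h)$ for which Algorithm 1.1, with all $M_\ell=M$, diverges for some $x_0$.*

(b) *For $1\le s\le c\log(1/h)$, we have $\rho(|T^s|)>1$. By [8], the asynchronous method with one unknown per processor can then fail to converge even if all counts equal $s$.*

*Proof.* Number the nodes by integers, with the vertices even. Centered at the diagonal, the rows of $T$ are
$$\tfrac1{32}(-1,8,18,8,-1)\ \text{ at vertices},\qquad\tfrac1{32}(8,16,8)\ \text{ at midpoints}.$$
Regard $T$ first as an operator on $\mathbb Z$. It is symmetric, fixes constants, and has spectrum in $[0,1]$. The Dirichlet matrix is its restriction to odd sequences of period $4N$.

There is only one path of $s$ steps from $0$ to $2s$, and only one from $0$ to $2s-1$. Thus
$$(T^s)_{0,2s}=(-1/32)^s,\qquad(T^s)_{0,2s-1}=\tfrac14(-1/32)^{s-1}.$$
For one of these two nodes, say $j_*$, we have $(T^s)_{0,j_*}=-\varepsilon$ with $\varepsilon\ge32^{-s}$.

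For the Dirichlet matrix, it follows that all but $O(s)$ rows of $|T^s|$ have sum at least $1$. All but $O(s)$ vertex rows have sum at least $1+2\varepsilon$. The Rayleigh quotient of $|T^s|$ at $\mathbf 1$ is therefore at least $1+32^{-s}-Csh$. This proves (b).

For (a), let $m=2\cdot32^s$ and $\mathcal B=\{j:|j|\le2s(m+1)\}$. Let $R$ be the least power of two with $R\ge4m^2|\mathcal B|$. Since $R\le e^{Cs}$, we can take $s=\lceil c\log N\rceil$ and have $R^5\le N$. Assign four processors to the following classes of nodes modulo $R$: $\{0\}$, $\{\pm j_*\}$, the rest of $\mathcal B$, and the complement of $\mathcal B$. Repeat this cycle of $m+3$ steps:

1. The class $\{0\}$ uses the count $\infty$, and all others use $s$.
2. The class $\{\pm j_*\}$ uses $s$, and all others use $R^3$.
3. For $m$ steps, $\mathcal B$ uses $s$ and its complement uses $R^3$.
4. All classes use $R^3$.

Here the count $\infty$ sets the error to zero. Powers of the Dirichlet matrix tend to zero. So if this cycle has spectral radius greater than one, the same is true when $\infty$ is replaced by a large integer.

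Consider first sequences of period $R$, and let $\Pi$ be the orthogonal projection onto constants. The spectral gap of $T$ on this space is at least $c/R^2$, so $\|T^{R^3}-\Pi\|\le e^{-cR}$. Let $Z_0$ be the matrix of the cycle with $T^{R^3}$ replaced by $\Pi$. Its first two steps send $\mathbf 1$ to
$$(1-1/R)\mathbf 1+(\varepsilon+1/R)y,$$
where $y$ is the indicator of $\{\pm j_*\}$.

Each of the next $m$ steps has the matrix $Q=\Pi+ET^s(I-\Pi)$, where $E$ is the coordinate projection onto $\mathcal B$. This differs from the contraction $\Pi+(I-\Pi)ET^s(I-\Pi)$ by at most $\|\Pi E\|=(|\mathcal B|/R)^{1/2}\le1/(2m)$. Hence $\|Q^k\|\le2$ for $k\le m$, and $Q^kE\mathbf 1$ has mean at most $1/m\le1/2$.

For $k\le m$, the vector $T^{ks}y$ is supported in $\mathcal B$ and has sum $2$. Since $Q\mathbf 1=\mathbf 1$,
$$Q^my=T^{ms}y+\frac2R\sum_{k<m}\big(\mathbf 1-Q^kE\mathbf 1\big),$$
and this vector has mean at least $m/R$. Consequently $Z_0\mathbf 1=\lambda_0\mathbf 1$, where
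$$\lambda_0\ge1-1/R+\varepsilon m/R\ge1+1/R.$$
The matrix $Z_0/\lambda_0$ is a rank one projection of norm at most $4$. So the resolvent of $Z_0$ has norm $O(R)$ on the circle $|z-\lambda_0|=1/(2R)$.

Now put $t=\pi/(2N)$ and consider sequences $u_j=e^{itj}w_j$, with $w$ of period $R$. The action of $T$ on $w$ is a Hermitian contraction that differs by $O(h)$ from its value at $t=0$. The exact cycle on these sequences therefore differs from $Z_0$ by at most
$$Cm(R^3h+e^{-cR})=O(R^{-3/2}).$$
For large $R$, it has an eigenvalue $\lambda$ inside the circle above, so $|\lambda|>1$.

Let $u$ be a corresponding eigensequence. The cycle commutes with reflection, so $u_j-u_{-j}$ satisfies the same eigenvalue equation. This sequence is odd and has period $4N$. It is nonzero, because translation by $R$ multiplies $u$ and its reflection by the distinct numbers $e^{\pm itR}$. Thus $\lambda$ is an eigenvalue of the Dirichlet cycle. $\square$

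Our last result shows that without (M3), the order $h^{-2}$ demanded by (1.1) can be the true one.

**THEOREM 4.2.** *Use linear elements, so that $A=\operatorname{tridiag}(-1,2,-1)$. Let $E_1$ and $E_2$ select the odd and the even nodes, and put*
$$M_1=3A-E_1+3E_2,\qquad M_2=3A+3E_1-E_2.$$
*These splittings satisfy* (M1) *and* (M2) *uniformly in $h$. There is $c>0$ such that Algorithm 1.1 with $s(\ell,k)=s$ diverges for some $x_0$ whenever $2\le s\le ch^{-2}$.*

*Proof.* Condition (M1) is clear. The quadratic form of $2M_\ell-A$ is a sum over elements of the positive definite form $4x^2-10xy+8y^2$, which gives (M2).

The odd and even parts $E_1u$, $E_2u$ of the vector $u_j=\sin(\pi jh)$ span a subspace invariant under all the matrices involved. With $\gamma=\cos\pi h$, the restrictions are
$$A=\begin{pmatrix}2&-2\gamma\\-2\gamma&2\end{pmatrix},\qquad M_1=\begin{pmatrix}5&-6\gamma\\-6\gamma&9\end{pmatrix},$$
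and $M_2$ is obtained by exchanging the two coordinates. If $(\alpha,\beta)$ is the first row of $T_1^s$, then $E_1T_1^s+E_2T_2^s$ has rows $(\alpha,\beta)$ and $(\beta,\alpha)$. It has the eigenvalue $\alpha-\beta$.

At $\gamma=1$,
$$T_1=\frac19\begin{pmatrix}3&6\\-2&11\end{pmatrix}$$
has eigenvalues $1$ and $5/9$, and $\alpha-\beta=-2+3(5/9)^s\le-29/27$ for $s\ge2$. This matrix is power bounded and $1-\gamma=O(h^2)$. So the actual value of $\alpha-\beta$ differs from this one by $O(sh^2)$ when $sh^2\le1$. It remains below $-1$ for $s\le ch^{-2}$. $\square$

## REFERENCES

[1] D. G. ARONSON, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc., 73 (1967), pp. 890–896.

[2] H. AVRON, A. DRUINSKY, AND A. GUPTA, *Revisiting asynchronous linear solvers: Provable convergence rate through randomization*, J. ACM, 62 (2015), article 51.

[3] A. BONITO, J.-L. GUERMOND, AND F. LUDDENS, *Regularity of the Maxwell equations in heterogeneous media and Lipschitz domains*, J. Math. Anal. Appl., 408 (2013), pp. 498–512.

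[4] R. BRU, L. ELSNER, AND M. NEUMANN, *Models of parallel chaotic iteration methods*, Linear Algebra Appl., 103 (1988), pp. 175–192.

[5] R. BRU, V. MIGALLÓN, J. PENADÉS, AND D. B. SZYLD, *Parallel, synchronous and asynchronous two-stage multisplitting methods*, Electron. Trans. Numer. Anal., 3 (1995), pp. 24–38.

[6] E. CARSON AND Y. MA, *Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis*, arXiv:2609.15605, 2026.

[7] M. J. CASTEL, V. MIGALLÓN, AND J. PENADÉS, *Convergence of non-stationary parallel multisplitting methods for Hermitian positive definite matrices*, Math. Comp., 67 (1998), pp. 209–220.

[8] D. CHAZAN AND W. MIRANKER, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[9] P. CIARLET, JR., *Analysis of the Scott–Zhang interpolation in the fractional order Sobolev spaces*, J. Numer. Math., 21 (2013), pp. 173–180.

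[10] J.-F. COULOMBEL AND G. FAYE, *The local limit theorem for complex valued sequences: The parabolic case*, C. R. Math., 362 (2024), pp. 1801–1818.

[11] E. B. DAVIES, *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge, 1989.

[12] P. DIACONIS AND L. SALOFF-COSTE, *Convolution powers of complex functions on $\mathbb Z$*, Math. Nachr., 287 (2014), pp. 1106–1130.

[13] A. FROMMER AND D. B. SZYLD, *On asynchronous iterations*, J. Comput. Appl. Math., 123 (2000), pp. 201–216.

[14] F. JOCHMANN, *An $H^s$-regularity result for the gradient of solutions to elliptic equations with mixed boundary conditions*, J. Math. Anal. Appl., 238 (1999), pp. 429–450.

[15] V. MIGALLÓN, J. PENADÉS, AND D. B. SZYLD, *Nonstationary multisplittings with general weighting matrices*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1089–1094.

[16] D. P. O'LEARY AND R. E. WHITE, *Multisplittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

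[17] L. SALOFF-COSTE, *Uniformly elliptic operators on Riemannian manifolds*, J. Differential Geom., 36 (1992), pp. 417–450.

[18] G. SAVARÉ, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal., 152 (1998), pp. 176–201.

[19] A. H. SCHATZ, V. THOMÉE, AND L. B. WAHLBIN, *Stability, analyticity, and almost best approximation in maximum norm for parabolic finite element equations*, Comm. Pure Appl. Math., 51 (1998), pp. 1349–1385.

[20] L. R. SCOTT AND S. ZHANG, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[21] S. SHIN, V. M. ZAVALA, AND M. ANITESCU, *Decentralized schemes with overlap for solving graph-structured optimization problems*, IEEE Trans. Control Netw. Syst., 7 (2020), pp. 1225–1236.

[22] V. THOMÉE, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, Berlin, 2006.

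[23] V. THOMÉE AND L. B. WAHLBIN, *On the existence of maximum principles in parabolic finite element equations*, Math. Comp., 77 (2008), pp. 11–19.
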